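# Testing Equivalence of Generalized Relational Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wong's extended relational model, probability tables are manipulated by marginalization, product join, and an inverse that acts only on nonzero entries. This paper asks when two expressions built from these operators define the same mapping on all finite nonnegative relations, zeros included. We show that every expression has an essentially unique reduced form, and that equivalence is NP-complete. The problem is thus no harder than for ordinary tableaux, although inverses may be nested inside sums to any depth. The test extends to the relations that satisfy one generalized acyclic join dependency. For an arbitrary set of such dependencies we obtain a test only on strictly positive relations.

## 1 INTRODUCTION

Wong [15] treats a probability distribution as a relation with a numerical column, and a tableau as a mapping on such relations. His chase is meant to test whether one special mapping, the marginalize-product-join mapping, is the identity on a given class. Optimizing a probabilistic query calls for more: one must know whether two *arbitrary* expressions in his operators define the same mapping. This is the question studied here. Since the domains are unbounded, it is not evident that it is decidable.

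Zeros are central to the question. The inverse in [15] leaves absent tuples absent, so $\Phi\times\Phi^{-1}$ is the ordinary relation underlying $\Phi$. One expression can therefore eliminate duplicates, count what remains, divide by the count, and sum the quotients.

Several fragments are understood. Equivalence of ordinary tableaux is characterized by containment mappings and is NP-complete [1, 2]. With sums and products alone, it is isomorphism [3, 14]. Queries that mix sets and bags have been studied by Cohen [6, 7] and Chirkova [5], and Chen and Mengel [4] characterized when two conjunctive queries always have the same number of answers. These are the closest results. As far as we know, none of them allows division inside a sum. On the probabilistic side, the logics of Ibeling, Icard and Mossé [9] admit conditional probabilities, but exclude general denominators that contain a summation variable. Freni, Henckel and Weichwald [8] check causal formulas by a randomized test relative to a parametric family.

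We give a complete test for the whole algebra. It combines tableau minimization [1, 2], the rules of local computation [13], and cancellation. The main work is to show that no other identities exist. For this we differentiate an expression with respect to weights placed on the domain values. Multiplying databases and duplicating their elements are familiar devices in homomorphism counting [4, 11]. Our notion of rank is modeled on Schmidt's rank of rayless graphs [12].

Section 2 defines expressions and their supports. Section 3 develops the reduction procedure, and Section 4 proves that its result is unique. Section 5 derives the equivalence test and applies it under dependencies. Section 6 concludes with the case that remains open.

## 2 GENERALIZED RELATIONAL EXPRESSIONS

### 2.1 EXPRESSIONS AS MAPPINGS

Each attribute has a finite nonempty domain. A *relation* $\Phi$ is given by a nonnegative real function $\phi$ on the tuples over its attributes, an absent tuple having value 0. The marginal $\Phi^{\downarrow X}$ sums out the attributes not in $X$. The product join $\times$ multiplies values. The inverse takes reciprocals, with $0^{-1}=0$.

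We use a slightly richer notation, in which an attribute may have several variables. An *expression* is built from 1 and *rows* $\phi(x_1,\dots,x_k)$ by the operations
$$E\cdot F,\qquad E^{-1},\qquad \textstyle\sum_K E,$$
where $K$ is a finite set of variables and $\sum_\emptyset E$ means $E$. Several relation symbols may occur. Expressions are written out in full, without shared subexpressions. Bound variables are always renamed so as to differ from each other and from the free variables.

Two expressions are *equivalent*, written $E\equiv F$, if they agree for all domains, all relations and all values of the free variables.

*Example 1.* For $\Phi$ over $ABC$, let
$$E=(\Phi\times(\Phi^{\downarrow AB})^{-1}\times\Phi^{\downarrow B})^{\downarrow A},\qquad F=\Phi^{\downarrow A}\times(\Phi^{\downarrow A})^{-1}\times\Phi^{\downarrow\emptyset}.$$
These expressions agree on all strictly positive relations, and they always have the same nonzero tuples. Yet on the uniform distribution over $(0,0,0)$ and $(1,1,1)$ we have $E=1/2$ and $F=1$. So equivalence cannot be tested by examining supports and positive relations separately. $\square$

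### 2.2 SUPPORTS AND GUARDS

Write $\phi=\bar\phi\cdot\hat\phi$, where $\bar\phi$ is an ordinary 0/1 relation and $\hat\phi$ is strictly positive. Every $\phi$ has this form, so we may let $\bar\phi$ and $\hat\phi$ vary independently. We call $\bar\phi(x_1,\dots,x_k)$ a *support row* and $\hat\phi(x_1,\dots,x_k)$ a *value row*.

A *guard* is a conjunction of support rows in which some variables are existentially quantified. It is an ordinary tableau, whose nondistinguished variables are the existential ones. Guards are closed under $\wedge$ and $\exists$. By the containment mapping theorem [2], $\alpha\models\beta$ holds iff some map on variables fixes the free variables and sends every row of $\beta$ to a row of $\alpha$.

From now on, expressions are built from 1, value rows, and the indicators $[\gamma]$ of guards. The *support* of $E$ is the guard $\operatorname{supp}E$ obtained by dropping the value rows and the inverse signs, reading products as $\wedge$, and reading sums as $\exists$. It holds exactly where $E>0$.

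Call two rows of a guard adjacent if they share an existential variable. The resulting connected components are the *bridges* of the guard. A guard $\gamma$ is *irredundant under* a guard $\Gamma$ if no $\gamma^-$ obtained by deleting one of its rows satisfies $\Gamma\wedge\gamma^-\models\gamma$. The next lemma is a relative form of the uniqueness of minimal tableaux.

**Lemma 1.** Let $\gamma$ be irredundant under $\Gamma$, and let $\Gamma\wedge\gamma$ be equivalent to $\Gamma\wedge\gamma'$. Then some injection from the existential variables of $\gamma$ to those of $\gamma'$ sends every row of $\gamma$ to a row of $\gamma'$.

*Proof.* Take containment mappings $f$ from $\gamma$ to $\Gamma\wedge\gamma'$ and $g$ from $\gamma'$ to $\Gamma\wedge\gamma$. Extend them by the identity on $\Gamma$, and put $h=g\circ f$. A row of $\gamma$ that lies in $\Gamma$, or outside $h(\gamma)$, could be deleted. Hence $h$ permutes the rows of $\gamma$, none of which is in $\Gamma$, and it permutes the existential variables of $\gamma$. So $f$ is injective on these variables. Since $g$ fixes $\Gamma$ and the free variables, $f$ sends no row of $\gamma$ into $\Gamma$, and no existential variable to a free variable or a variable of $\Gamma$. $\square$

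## 3 BLOCKS, PRIMES, AND THE REDUCTION

### 3.1 BLOCKS AND TRANSFORMATION RULES

How far a sum can be simplified depends on what is known about its free variables. We record this knowledge in a guard $\Gamma$, called the *context*.

A *monomial under* $\Gamma$ is an unordered product of blocks under $\Gamma$. These are its *factors*, and each has exponent $+1$ or $-1$. Repetitions are allowed, and the empty monomial is 1. A *block under* $\Gamma$ is a value row, or a sum
$$\textstyle\sum_{K:\gamma}M=\sum_K[\gamma]\,M$$
in which $\Gamma\models\exists K\gamma$ and $M$ is a monomial under $\Gamma\wedge\gamma$. Blocks and monomials are positive wherever their context holds.

Every expression $E$ has a translation $E^*$: drop the indicators, distribute inverses over products, and translate $\sum_KF$ as $\sum_{K:\operatorname{supp}F}F^*$. By induction, if $\Gamma\models\operatorname{supp}E$, then $E^*$ is a monomial under $\Gamma$ and equals $E$ where $\Gamma$ holds. Thus $E\equiv[\operatorname{supp}E]\,E^*$.

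*Similarity* under $\Gamma$ is defined recursively.

- Value rows are similar if they are identical.
- Monomials are similar if their factors can be matched in similar pairs with equal exponents.
- $\sum_{K:\gamma}M$ and $\sum_{K':\gamma'}M'$ are similar if, after a bijective renaming of $K'$ to $K$ that respects attributes, $\Gamma\wedge\gamma$ is equivalent to $\Gamma\wedge\gamma'$ and $M,M'$ are similar under this guard.

Similarity is an equivalence relation, and similar blocks are equal where $\Gamma$ holds.

The following rules may be applied anywhere inside a monomial. Here $\Theta$ is the conjunction of $\Gamma$ and the guards of the enclosing sums.

1. *Merge.* Replace $\sum_{K:\gamma}(M\cdot\sum_{K':\gamma'}M')$ by $\sum_{K\cup K':\gamma\wedge\gamma'}MM'$.
2. *Regroup.* For $\emptyset\ne J\subsetneq K$, replace $\sum_{K:\gamma}M$ by $\sum_{K-J:\exists J\gamma}\sum_{J:\gamma}M$.
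3. *Fold.* Delete a row of a guard $\gamma$, if the remainder $\gamma^-$ satisfies $\Theta\wedge\gamma^-\models\gamma$.
4. *Split.* Replace $\sum_{K:\gamma}M_0M_1\cdots M_t$ by $M_0\prod_{i=1}^t\sum_{K_i:\gamma_i}M_i$. Here the $K_i$ partition $K$, the bridges of $\gamma$ are distributed among the $\gamma_i$, and the variables of $K_i$ occur only in $\gamma_i$ and $M_i$.
5. *Cancel.* Delete two factors of a monomial that are similar under $\Theta$ and have opposite exponents.

Each rule produces a monomial under $\Gamma$ with the same value where $\Gamma$ holds.

### 3.2 PRIMES

A monomial is *reduced* if its factors are primes and no two of them can be cancelled. Its *rank* is the largest rank of a factor, or 0 if it is empty. The *primes* of rank 0 are the value rows.

The *pieces* of a block $\sum_{K:\gamma}M$ are the bridges of $\gamma$ and the factors of $M$. The block is a *prime of rank* $r\ge1$ under $\Gamma$ if $K\neq\emptyset$ and the following hold.

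- **(P1)** $\gamma$ is irredundant under $\Gamma$, and $M$ is reduced under $\Gamma\wedge\gamma$.
- **(P2)** Every piece contains a variable of $K$. Whenever $K$ is divided into two nonempty parts, some piece meets both.
- **(P3)** $M$ has rank less than $r$. If $r\ge2$, every variable of $K$ occurs in a factor of $M$ of rank $r-1$ and exponent $-1$.

All these notions are determined by implications $\Gamma\wedge\alpha\models\beta$, where $\alpha$ and $\beta$ are formed from guards in the blocks concerned. Suppose that $\Gamma\models\exists Z\delta$, and that no variable of $Z$ occurs in $\Gamma$ or in those blocks. Then replacing $\Gamma$ by $\Gamma\wedge\delta$ changes none of these implications. So it does not change what is a block, or what is similar, prime or reduced. We call this fact *locality*.

**Lemma 2.** (a) Similar primes have the same rank and the same free variables.

(b) Let $M_0$ be reduced under $\Gamma$, and let $\sum_{K_i:\gamma_i}M_i$, $1\le i\le t$, be primes under $\Gamma$. Then $\gamma=\bigwedge_i\gamma_i$ is irredundant under $\Gamma$, and $M_0M_1\cdots M_t$ is reduced under $\Gamma\wedge\gamma$.

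*Proof.* (a) By Lemma 1, applied in both directions, the two guards differ only in the names of existential variables. Apply induction to the factors.

(b) If a row of $\gamma_i$ could be deleted from $\gamma$, quantifying the other $K_j$ would show that it could be deleted from $\gamma_i$. Each $M_i$ remains reduced by locality. Factors from different $M_i$ have different free variables by (P2), so they are not similar. $\square$

**Lemma 3.** Let $\sum_{K:\gamma}M$ be a block under $\Gamma$ with $M$ reduced. Folding and splitting turn it into $M_0\prod_i\sum_{K_i:\gamma_i}M_i$, where $M_0$ consists of the factors that avoid $K$, and each sum satisfies (P1) and (P2).

*Proof.* Fold until $\gamma$ is irredundant. A bridge that avoids $K$ follows from $\Gamma$, because $\Gamma\models\exists K\gamma$. So no such bridge remains. Call two variables of $K$ adjacent if they lie in a common piece, and split along the connected components. Each $\gamma_i$ is irredundant, and each $M_i$ is reduced by locality. $\square$

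**Lemma 4.** Let $\sum_{K:\gamma}M$ be a prime of rank $r$ under $\Gamma$, and let $\emptyset\ne J\subseteq K$. Under $\Gamma\wedge\exists(K-J)\gamma$, the expression $\sum_{K-J}[\gamma]M$ equals a monomial whose factors are primes of rank at most $r$, each containing a variable of $J$.

*Proof.* If $J=K$, take $M$. Otherwise apply Lemma 3 in the new context. The factors of $M_0$ meet $J$ by (P2), and the new sums inherit (P3).

Suppose a new sum $\sum_{K_1:\gamma_1}M_1$ avoids $J$. Let $\gamma'$ be the conjunction of $\exists(K-J)\gamma$ and the guards of the other new sums. Under $\Gamma$, the guard $\gamma$ is equivalent to $\gamma_1\wedge\gamma'$. No variable of $K-K_1$ is free in $\gamma_1$, and no variable of $K_1$ is free in $\gamma'$. By Lemma 1, no bridge of $\gamma$ meets both $K_1$ and $K-K_1$. No factor of $M$ meets both either. This contradicts (P2). $\square$

### 3.3 THE REDUCTION

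We process the sums of $E^*$ from the inside out, under the context $\Gamma=\operatorname{supp}E$. When a sum $\sum_{K:\gamma}M$ is reached, the factors of $M$ are primes. We cancel until $M$ is reduced, and continue as follows.

*Step 1.* While $M$ has a factor of positive rank and exponent $+1$, merge it, and fold the merged guard until it is irredundant. By Lemma 2, $M$ stays reduced.

*Step 2.* Perform rounds $r=1,2,\dots$. In round $r$, let $J$ consist of the variables of $K$ that occur in no factor of rank at least $r$ and exponent $-1$.

- If $J$ is empty, go to the next round.
- If $J=K$, apply Lemma 3 to the whole sum, cancel, and stop.
- Otherwise regroup, and apply Lemma 3 to the inner sum over $J$. The outer sum becomes the current sum. If its monomial is reduced, go to the next round. If not, cancel until it is reduced and return to Step 1.

At the start of round $r$, the factors of exponent $+1$ have rank less than $r$. If $r\ge2$, every variable of $K$ also occurs in a factor of rank at least $r-1$ and exponent $-1$. Both statements pass from one round to the next, since factors of rank at least $r$ avoid $J$ and stay outside the new sums. They show that the sums created in round $r$ satisfy (P3), and so are primes of rank $r$.

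Let $n$ be the length of $E$. No rule adds summation variables or value rows, and each return to Step 1 removes some summation variables. Between returns there are $O(n)$ merges and rounds. So the whole procedure uses $O(n^2)$ steps other than folds. After a final round of cancellations it delivers $E\equiv[\Gamma]M$ with $M$ reduced. We call this a *reduced form* of $E$.

It remains to bound the guards. Let $\Delta$ be the conjunction of all support rows of $E$, and let $\Delta_V$ be the result of quantifying the variables outside $V$. Take for $V$ the free variables of $E$ together with all current summation variables. We claim:

> The conjunction of $\Gamma$ and all current guards is equivalent to $\Delta_V$.

Initially $\Delta_V$ implies every guard. Conversely, each indicator of $E$ contributes its guard as a conjunct to the innermost enclosing sum, or to $\Gamma$. The first four rules preserve the conjunction up to equivalence. Cancellation quantifies away the variables of the deleted blocks, since the context of each sum implies that its guard can be satisfied.

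Now consider a sum $\sum_{K:\gamma}$ with context $\Theta$. Let $W$ consist of $K$, the variables of the enclosing sums, and the free variables of $E$. Quantify away the variables of all other sums, innermost first. The claim shows that $\Theta\wedge\gamma$ is equivalent to $\Delta_W$, and hence to $\Theta\wedge\Delta_W$. By Lemma 1, an irredundant $\gamma$ has at most $n$ rows. Only merging enlarges a guard, and it is followed by folding. So no guard ever has more than $2n$ rows. We have proved the following.

**Theorem 1** *Every expression can be brought to a reduced form by polynomially many applications of the rules, through monomials of polynomial size.*

*Example 2.* Let $\Phi$ be over $AB$, and let $U=\Phi\times\Phi^{-1}$. After the value rows cancel, $(U\times(U^{\downarrow A})^{-1})^{\downarrow\emptyset}$ can be written as
$$\sum_{a,b\,:\,\bar\phi(a,b)}\Big(\sum_{b'\,:\,\bar\phi(a,b')}1\Big)^{-1}.$$
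Round 1 has $J=\{b\}$ and creates a prime that cancels the denominator. What remains is $\sum_{a\,:\,\exists b\,\bar\phi(a,b)}1$, the number of $A$-values occurring in $\Phi$. The cancelled sums survive as an existential condition. $\square$

## 4 UNIQUENESS OF THE REDUCED FORM

### 4.1 WEIGHTS AND DERIVATIVES

Regard the domains of different attributes as disjoint, and give each domain value $d$ a weight $w_d>0$. In a sum over $K$, multiply each summand by the weights of the values assigned to $K$. Guards are not affected.

**Lemma 5.** Equivalent expressions agree for all weights. Pairwise inequivalent expressions are linearly independent, as functions of a weighted database and an assignment.

*Proof.* Integer weights are simulated by replacing $d$ with $w_d$ indistinguishable copies. For a fixed database and assignment, an expression is a rational function of the positive weights, since the zeros of its subexpressions do not depend on them. Agreement at all positive integer weights therefore gives agreement at all weights.

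Define the product of two weighted databases with assignments by pairing domain values and multiplying entries and weights. By induction, every expression satisfies $E(D\times D')=E(D)E(D')$. No expression vanishes identically.

We can now use Dedekind's argument. A shortest linear relation $\sum c_iE_i=0$ among inequivalent expressions has at least two terms. Choose $D'$ with $E_1(D')\ne E_2(D')$. Then $\sum c_i(E_i(D')-E_1(D'))E_i=0$ is a shorter nontrivial relation, a contradiction. $\square$

For a new variable $z$, let $\partial_zE$ be the partial derivative of $E$ with respect to the weight of the value of $z$. Rows and indicators have derivative zero, products obey the product rule, and
$$\partial_z(E^{-1})=-E^{-1}E^{-1}\partial_zE,\qquad \partial_z\sum_KE=\sum_{v}\ \sum_{K-\{v\}}E[z/v]\ +\ \sum_K\partial_zE .$$
Here $v$ runs over the variables of $K$ with the same attribute as $z$. In the first group of terms we say that $z$ *replaces* $v$, and in the last that $z$ *enters* $E$. These rules write $\partial_zE$ as a signed sum of expressions, its *terms*. For a set $Z$ of new variables, $\partial_Z$ is the iterated derivative.

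The *depth* of an expression is the nesting depth of its sums, each $\sum_K$ with $K\ne\emptyset$ counting once. A prime of rank $r$ has depth $r$. For $r\geq1$, a variable is *$r$-tame* in $E$ if it is free in no subexpression $Q^{-1}$ of depth $r$ or more.

**Lemma 6.** Let $E$ have depth at most $r$. If $r=0$, then $\partial_zE$ has no terms. Otherwise every term has depth at most $r$, and $z$ is $r$-tame in it. A free variable that is $q$-tame in $E$ is $q$-tame in every term.

*Proof.* The rules do not increase depth. Every inverted subexpression of a term is a copy of one in $E$, possibly with $z$ in place of a variable $v$. If it contains $z$, the original lay inside the sum binding $v$, so its depth is less than $r$. $\square$

### 4.2 CUTS

Let $L$ and $R$ be disjoint sets of variables. An expression has an *$s$-cut* between $L$ and $R$ if it is equivalent to
$$\textstyle\sum_UF\cdot G,\tag{1}$$
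where $|U|\le s$, no variable of $R$ occurs in $F$, and no variable of $L$ occurs in $G$. The cut persists if $L$ or $R$ is made smaller.

Every term of the derivative of (1) by $z$ again has the form (1). Either $z$ replaces a variable of $U$, or it enters $F$, or it enters $G$. In the second case we can add $z$ to $L$, and in the third to $R$. In any sequence of derivatives, the first case occurs at most $s$ times.

**Lemma 7.** Let $\gamma$ be irredundant under $\Gamma$. If an expression with support equivalent to $\Gamma\wedge\gamma$ has an $s$-cut between $L$ and $R$, then at most $s$ bridges of $\gamma$ meet both $L$ and $R$.

*Proof.* Lemma 1 embeds $\gamma$ in $\exists U(\operatorname{supp}F\wedge\operatorname{supp}G)$. Rows meeting $L$ cannot go to $\operatorname{supp}G$, and rows meeting $R$ cannot go to $\operatorname{supp}F$. A bridge meeting both therefore has an existential variable whose image occurs in both parts, and so lies in $U$. Different bridges give different variables of $U$. $\square$

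A factor of a monomial is a *link* if it meets both $L$ and $R$. Suppose $[\Gamma]M$ has an $s$-cut. A factor that is not a link can be removed from $M$ without losing the cut, since its inverse can be multiplied into $F$ or into $G$.

### 4.3 INDEPENDENCE OF THE PRIMES

Let $M$ be reduced under $\Gamma$, and let $P$ be a factor of positive rank, with either exponent. Write a copy of $P$ as $\sum_{K:\gamma}N$, with new variables $K$. *Opening* $P$ turns $[\Gamma]M$ into
$$\chi=[\Gamma\wedge\gamma]\;M\,P^{-1}N,\tag{2}$$
in which $K$ is free. If $P$ had exponent $+1$, we cancel it against $P^{-1}$. The monomial in (2) is then reduced, by Lemma 2.

We prove four statements by induction on $r$. In each, $M$ is reduced under an arbitrary context $\Gamma$.

- **(A$_r$)** If $M$ has rank at most $r$ and $[\Gamma]M\equiv[\Gamma]$, then $M$ is empty.
- **(B$_r$)** Let $M$ and its factor $P$ have rank $r\ge1$. Every representation of $\partial_K([\Gamma]M)$ as a linear combination of expressions contains one equivalent to (2).
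- **(C$_r$)** There are numbers $b(r,s)$ with the following property. If $[\Gamma]M$ has an $s$-cut and all its links have rank at most $r$, then the links of rank $r$ fall into at most $b(r,s)$ similarity classes.
- **(D$_r$)** Let $r\ge1$. Suppose the factors of $M$ containing $y$ have rank at most $r$, and one of them has rank $r$ and exponent $-1$. Then $[\Gamma]M$ is not equivalent to an expression in which $y$ is $r$-tame.

Statement (A) is the goal. Statement (D) says that a denominator cannot be simulated by shallower ones.

*Proof of* (A$_0$) *and* (C$_0$). Let $M$ be a nonempty reduced product of value rows, and choose one of them, $\rho$. Its total exponent $k$ is not zero. Take as domain values the free variables themselves, and one more value $*$ for each attribute. Make all support rows true. Give $\rho$ the value 2 and every other entry the value 1. Then $[\Gamma]M=2^k\neq1$, which proves (A$_0$).

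For (C$_0$), remove the factors that are not links. If any factor remains, use the same database, with weight 1 on each $*$ and weight $\varepsilon$ elsewhere. As $\varepsilon\to0$, expression (1) tends to its value with every summation variable set to $*$. No value row of $F$ or $G$ then evaluates to the entry $\rho$, because $\rho$ meets both $L$ and $R$. The limit is 1, a contradiction. Thus $b(0,s)=0$. $\square$

Now let $r\ge1$, and assume the statements for all smaller ranks.

*Proof of* (A$_r$). By (A$_{r-1}$) we may assume that $M$ has a factor of rank $r$. Move the factors of rank $r$ and exponent $-1$ to the other side. On each side, combine the sums of rank $r$ into one. This gives
$$[\Gamma]\textstyle\sum_K[\gamma]N\ \equiv\ [\Gamma]\sum_{K'}[\gamma']N',$$
where $N$ also absorbs the factors of $M$ of lower rank. By Lemma 2, both guards are irredundant, and $N,N'$ are reduced of rank less than $r$. Inverting $M$ if necessary, assume $|K|\ge|K'|$. Then $K\ne\emptyset$.

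Differentiate both sides by a new copy $Z$ of $K$. Call a term *full* if the variables of $Z$ have replaced exactly the variables of $K$, or exactly those of $K'$. Full terms have sign $+$. One of them is $\chi=[\Gamma\wedge\gamma]N$, with $Z$ in place of $K$.

In a term that is not full, some $z\in Z$ has entered the summand. By Lemma 6, $r\ge2$ and $z$ is $(r-1)$-tame in that term. By (P3) and (D$_{r-1}$), the term is not equivalent to $\chi$. So the terms equivalent to $\chi$ have positive total coefficient on the left. By Lemma 5, $\chi$ is equivalent to a full term on the right.

Thus, after renaming, $K'=K$, the guards $\Gamma\wedge\gamma$ and $\Gamma\wedge\gamma'$ are equivalent, and $N=N'$ where they hold. By Lemma 1, $\gamma$ and $\gamma'$ differ only in the names of existential variables. By (A$_{r-1}$), $N$ and $N'$ are similar, and by Lemma 2 matched factors have the same free variables.

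The pieces on the two sides therefore divide $K$ into the same connected components. By (P2), these components correspond to the original primes of rank $r$. By locality, each such prime on the left is similar under $\Gamma$ to one on the right. Hence $M$ was not reduced. $\square$

*Proof of* (B$_r$). The factors of $M$ are positive where $\Gamma$ holds. By the product and chain rules, $\partial_K([\Gamma]M)$ is an integer combination of expressions
$$[\Gamma]\,M\prod_{j=1}^pQ_j^{-1}Q_j'.\tag{3}$$
Here $Z_1,\dots,Z_p$ partition $K$ into nonempty sets, $Q_j$ is a factor of $M$, and $Q'_j$ is a term of $\partial_{Z_j}Q_j$. By Lemma 5, it suffices to show that those equivalent to $\chi$ have nonzero total coefficient.

Suppose some $Q_j$ has rank less than $r$, or some variable of $Z_j$ has entered the summand of $Q_j$. Then $r\ge2$ and some variable of $K$ is $(r-1)$-tame in (3). By (P3) and (D$_{r-1}$), expression (3) is not equivalent to $\chi$.

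In the remaining cases each $Q_j$ has rank $r$, and $Z_j$ has replaced some of its outermost summation variables. By Lemma 4 and locality, (3) is equivalent to
$$[\Gamma']\,M\,Q_1^{-1}\cdots Q_p^{-1}N',$$
where $\Gamma'$ implies $\Gamma$, and the factors of $N'$ are primes under $\Gamma'$ of rank at most $r$ that meet $K$. If this is equivalent to $\chi$, then $\Gamma'$ is equivalent to $\Gamma\wedge\gamma$. By (A$_r$), the monomial $P^{-1}N\,Q_1\cdots Q_p\,N'^{-1}$ then cancels completely. Its only factors avoiding $K$ are $P$ and the $Q_j$. So $p=1$, and $Q_1$ is similar to $P$.

The coefficient of such a term is the exponent of $Q_1$. As $M$ is reduced, this equals the exponent of $P$. All contributions to $\chi$ thus have the same sign, and $Q_1=P$ supplies one. $\square$

*Proof of* (C$_r$). Remove the factors that are not links. Let $P_1,\dots,P_m$ be pairwise dissimilar links of rank $r$, with copies $\sum_{K_i:\gamma_i}N_i$. Open them one after another. By (B$_r$) and Section 4.2, the result has an $s$-cut between sets $L'\supseteq L$ and $R'\supseteq R$. All but at most $s$ of the new variables lie in $L'\cup R'$.

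Discard each $i$ for which $K_i\not\subseteq L'\cup R'$, and each $i$ for which a bridge of $\gamma_i$ meets both $L'$ and $R'$. By Lemmas 2 and 7, at most $2s$ indices are discarded.

For a remaining $i$, some piece of the copy of $P_i$ meets both $L'$ and $R'$. Otherwise, a piece containing a variable of $L$ would show that $K_i$ meets $L'$, and likewise $K_i$ would meet $R'$. No piece would join these two parts of $K_i$, contrary to (P2).

This piece is a factor of $N_i$, and it meets $K_i$. So it meets both $L'$ and $K_i\cap R'$, or both $K_i\cap L'$ and $R'$. Label $i$ by one alternative that occurs, and by the largest rank $q<r$ of a factor of $N_i$ realizing it.

Fix a label, say the first alternative with rank $q$. Let $R''$ be the union of the sets $K_i\cap R'$ over the indices with this label. The opened expression has an $s$-cut between $L'$ and $R''$. Its links all come from the corresponding $N_i$, and have rank at most $q$. Each of these $N_i$ supplies a link of rank $q$, and links from different $N_i$ are dissimilar. By (C$_q$), the label is used at most $b(q,s)$ times. Hence we may take
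$$b(r,s)=2s+2\sum_{q<r}b(q,s).\qquad\square$$

*Proof of* (D$_r$). Suppose $[\Gamma]M\equiv E$, with $y$ being $r$-tame in $E$. Multiply both sides by the inverses of the factors of $M$ that avoid $y$. Then $M$ has rank $r$, and $y$ is still $r$-tame in $E$.

Move to the front all sums of $E$ that are not under an inverse. This writes $E$ as $\sum_UF\cdot G$, where $G$ collects the inverted factors that avoid $y$, and $F$ collects all other factors. By tameness, $F$ has depth less than $r$. Put $s=|U|$.

Let $P$ be a factor of rank $r$ and exponent $-1$ that contains $y$. Opening $P$ does not remove it, so we may open it $m$ times, with copies $\sum_{K_i:\gamma_i}N_i$. By (B$_r$), the result $\chi_m$ is equivalent to a term $\sum_{U'}F'\cdot G'$ of an iterated derivative of $\sum_UF\cdot G$.

No new variable can have entered $F$. For $r=1$ there are no such terms. For $r\ge2$ that variable would be $(r-1)$-tame by Lemma 6, contradicting (P3) and (D$_{r-1}$) for $\chi_m$. So at least $m-s$ of the sets $K_i$ have entered $G$ entirely. Let $R$ be their union. Then $\chi_m$ has an $s$-cut between $\{y\}$ and $R$.

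If $y$ occurs in the guard of $P$, each of these $\gamma_i$ has a bridge meeting both $\{y\}$ and $R$. For $m>2s$ this contradicts Lemma 7. Otherwise $y$ occurs in a factor of the summand of $P$. Let $q<r$ be the largest rank of such a factor. All links of $\chi_m$ have rank at most $q$, and at least $m-s$ pairwise dissimilar links have rank $q$. For $m>s+b(q,s)$ this contradicts (C$_q$). $\square$

This completes the induction. Applying (A$_r$) to the quotient of two reduced monomials, after all possible cancellations, gives the main structural result.

**Theorem 2** *Let $[\Gamma]M$ and $[\Gamma']M'$ be reduced forms of $E$ and $F$. Then $E\equiv F$ iff $\Gamma$ and $\Gamma'$ are equivalent and $M$ and $M'$ are similar under $\Gamma$.*

The theorem also solves an optimization problem. The reduction adds no summation variables and no value rows. Its result has depth at most that of its input, because a sum over a monomial of rank less than $r$ is finished by round $r$. Similar monomials agree in all three measures. Hence, with guards allowed as primitives, *the reduced form simultaneously minimizes the number of summation variables, the number of value rows, and the depth* among all equivalent expressions.

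## 5 TESTING EQUIVALENCE

### 5.1 THE TEST AND ITS COMPLEXITY

To verify $E\equiv F$, guess containment mappings between the two supports. Then guess a sequence of rule applications that turns $(E\cdot F^{-1})^*$ into the empty monomial. A fold is certified by a containment mapping. A cancellation is certified by the matchings and containment mappings in the definition of similarity. The other rules are checked syntactically.

The rules are sound, so the verifier never has to check that a block is prime. If $E\equiv F$, Theorems 1 and 2 supply a certificate of polynomial size. Thus equivalence is in NP.

Hardness comes from the supports, as for ordinary tableaux [1, 2]. We give a reduction that uses one relation $\Phi$ and only the operators $\downarrow$, $\times$ and inverse.

Take a 3-CNF formula in which no clause contains complementary literals. Introduce an attribute $C_j$ for each clause and an attribute $X_o$ for each occurrence $o$ of a literal. Join $C_j$ by an edge to each of its occurrences, and join complementary occurrences by *conflict* edges. For each edge $e$ introduce a further attribute $D_e$, and put $\Psi_e=\Phi^{\downarrow e\cup\{D_e\}}$. Let $D$ be the set of all $D_e$. Define the following expressions.

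- $E_1$ is the marginal on $D$ of the product join of all $\Psi_e$.
- For $o$ in clause $j$, $\Lambda_o$ is the product join of the $\Psi_e$ with $e$ touching $C_j$ or $X_o$, with these two attributes summed out.
- $E_2$ is the marginal on $D$ of the product join of all $\Lambda_o$ and all $\Psi_e$ with $e$ a conflict edge.

In $\operatorname{supp}E_2$, each $\Lambda_o$ has private variables for $C_j$ and $X_o$. The other endpoints of its edges are shared variables.

A containment mapping from $\operatorname{supp}E_1$ to $\operatorname{supp}E_2$ fixes the variable of $D_e$, so it sends the row for $e$ to a row for $e$. It therefore sends $C_j$ to the private variable of some $\Lambda_o$ with $o$ in clause $j$. It must then send $X_o$ to the other private variable of $\Lambda_o$. Two occurrences chosen in this way cannot conflict, since no row contains private variables of two different $\Lambda_o$.

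Conversely, choose one occurrence per clause without conflicts. Send each $C_j$ and its chosen $X_o$ to the private variables of $\Lambda_o$, and the other $X_o$ to the shared variables. This extends to a containment mapping. So the formula is satisfiable iff $\operatorname{supp}E_2\models\operatorname{supp}E_1$, that is, iff $E_2\equiv E_2\times E_1\times E_1^{-1}$. We have shown:

**Theorem 3** *Equivalence of expressions on all finite nonnegative relations is NP-complete. It is NP-hard already for expressions built from a single relation by marginalization, product join and inverse.*

*Example 3.* Both expressions of Example 1 have support $\exists b\,\exists c\,\bar\phi(a,b,c)$. Each reduces to one prime of rank 1, which sums $\hat\phi(a',b,c')$ over $a',b,c'$. The guards of the two primes are
$$\bar\phi(a',b,c')\wedge\exists c\,\bar\phi(a,b,c)\qquad\text{and}\qquad\bar\phi(a',b,c').$$
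The extra row cannot be folded, so Theorem 2 detects the inequivalence. $\square$

### 5.2 EQUIVALENCE UNDER DEPENDENCIES

Following [15], write $E\equiv_{\mathbf P}F$ if the expressions agree whenever $\Phi$ belongs to a class $\mathbf P$. Suppose $\mathbf P$ is the set of all values of an expression $H$. Then $E\equiv_{\mathbf P}F$ holds iff the expressions obtained by substituting $H$ for $\Phi$ are equivalent. We apply this observation to three classes.

First, let $\mathbf R=\{R_1,\dots,R_N\}$ be a hypertree covering the attributes of $\Phi$. That is, it can be ordered so that each $S_i=R_i\cap(R_1\cup\dots\cup R_{i-1})$, $i\geq2$, lies in an earlier $R_j$. The generalized acyclic join dependency (GAJD) $\otimes\mathbf R$ states that $\Phi$ equals
$$m_{\mathbf R}(\Phi)=\Phi^{\downarrow R_1}\times\dots\times\Phi^{\downarrow R_N}\times(\Phi^{\downarrow S_2})^{-1}\times\dots\times(\Phi^{\downarrow S_N})^{-1}.$$
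For every nonnegative $\Phi$, the relations $\Phi$ and $m_{\mathbf R}(\Phi)$ have the same marginal on each $R_i$ [10]. So $m_{\mathbf R}$ is idempotent, and its values are exactly the relations satisfying the GAJD.

Second, the relations that factorize over a given hypergraph, cyclic or not, are the values of a product of new relation symbols, one for each hyperedge. In both of these cases the substitution has polynomial size.

Third, let $\mathbf C$ be any finite set of GAJDs. A strictly positive relation satisfies $\otimes\mathbf R$ iff $\log\phi$ is a sum of functions on the members of $\mathbf R$. Equivalently, every nonzero interaction term of $\log\phi$ lies within a member of $\mathbf R$ [10]. Hence a strictly positive relation satisfies $\mathbf C$ iff it is a product of positive functions on the intersections formed by choosing one hyperedge from each GAJD. We substitute a product of value rows, which may be exponentially long. Theorem 3 now gives the following.

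**Theorem 4** *Given $E$, $F$ and a description of $\mathbf P$, testing $E\equiv_{\mathbf P}F$ is NP-complete when $\mathbf P$ consists of the nonnegative relations that satisfy one given GAJD, or of those that factorize over a given hypergraph. It is decidable when $\mathbf P$ consists of the strictly positive relations that satisfy a given finite set of GAJDs.*

Here hardness follows by taking a single hyperedge that contains all attributes. The same upper bounds hold when $\mathbf P$ is restricted to relations of total mass 1. One substitutes $H\times(H^{\downarrow\emptyset})^{-1}$ for $\Phi$, and multiplies both sides by $H^{\downarrow\emptyset}$.

## 6 CONCLUSION

Marginalization, product join and inverse, acting on finite nonnegative relations, obey no identities beyond those that come from tableau equivalence, rearrangement of sums, and cancellation. The resulting test has the same complexity as the test for ordinary tableaux.

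We have not settled equivalence under an arbitrary *set* of GAJDs when zeros are allowed. New identities appear there. Suppose any two of the attributes $A,B,C$ are conditionally independent given the third. A distribution is then a mixture of product distributions on pairwise disjoint sets of values, and
$$\sum_{a,b}\frac{\phi(a,b)^2}{\phi(a)\,\phi(b)}=\sum_{a,c}\frac{\phi(a,c)^2}{\phi(a)\,\phi(c)},$$
because both sides count the components. A complete test for this case would have to combine the present reduction with the chase, and account for sums over such components.
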